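# Stochastic AdaLoss: Linear convergence from any initial stepsize at width $\widetilde O(n\|H^\infty\|/\lambda_0^4)$

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaLoss sets its stepsize from the accumulated training loss. Wu, Xie, Du and Ward proved that its batch version trains two-layer ReLU networks of width $n^8/\lambda_0^4$, where $n$ is the sample size and $\lambda_0$ is the least eigenvalue of the tangent kernel matrix $H^\infty$. For a large initial stepsize, their width and iteration count both grow like the inverse of the target accuracy. They left the stochastic version open.

We prove that both versions converge linearly, from any initial stepsize, at width $\widetilde O(n\|H^\infty\|/\lambda_0^4)$ when the other hyper-parameters and the confidence level are fixed. This also improves the published widths for tuned gradient descent in the same model. The proofs rest on a sharp perturbation bound for the ReLU Jacobian and on showing that the stepsize cannot stall at the stability threshold.

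## 1 Introduction

Gradient methods need a stepsize below a threshold that the user rarely knows. Adaptive methods try to find such a stepsize during training. The AdaLoss method of Wu, Xie, Du and Ward [16] uses the stepsize $\eta/b_{k+1}$, where $b_{k+1}^2-b_k^2$ is proportional to the current loss.

Their main result on networks [16, Theorem 4.2] concerns the two-layer ReLU model of Du et al. [3], with width $m$, predictions $u(k)$ and the batch update $b_{k+1}^2=b_k^2+\bar\alpha^2\sqrt n\,\|u(k)-y\|^2$. Write $\lambda_1=\|H^\infty\|$. When $b_0$ is below roughly $\eta(\lambda_0+\lambda_1)/2$, the theorem gives one iterate of squared error at most $\varepsilon$ among the first $T$, with probability $1-\delta$, for

$$
m=\Omega\Big(\frac{n^8}{\lambda_0^4\delta^3}+\frac{\eta^2n^6}{\lambda_0^2\delta^2\bar\alpha^4\varepsilon}\Big),\qquad
T=\widetilde O\Big(\frac1{\bar\alpha^2\varepsilon}+\Big(\frac{\bar\alpha^2n^{3/2}}{\eta^2\lambda_0^2\delta}+\frac{\lambda_1^2}{\lambda_0^2}\Big)\log\frac1\varepsilon\Big).
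$$

For larger $b_0$ the terms in $1/\varepsilon$ are absent. This leaves two questions, the first of which is deferred to future work in [16].

> *Does AdaLoss train the network from any initial stepsize when it sees one example per step?*
>
> *How much over-parameterization does it need?*

**Contributions.** First, we answer the stochastic question. With high probability, single-sample AdaLoss converges linearly in the last iterate, for any $b_0>0$ (Theorem 4.3). The same holds for stochastic AdaGrad-Norm.

Second, we reduce the width of both versions to $\widetilde O(n\lambda_1/\lambda_0^4)$, independently of $\varepsilon$ and $b_0$ (Theorems 4.2 and 4.3). We make no assumption on the data beyond those of [16].

Third, we determine up to logarithms the width at which the Jacobian is stable throughout the ball containing the iterates (Theorem 4.1 and Proposition 4.1).

The table omits logarithms and treats $\delta$ and $\eta,\bar\alpha$ as fixed.

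| Work | Method | Initial stepsize | Width |
|---|---|---|---|
| [3] | GD | tuned | $n^6/\lambda_0^4$ |
| [11] | GD | tuned | $n^4/\lambda_0^4$ |
| [10] | GD | tuned | $n\lambda_1^3/\lambda_0^4$ |
| [16] | batch AdaLoss | any | $n^8/\lambda_0^4+n^6/(\lambda_0^2\varepsilon)$ |
| This paper | batch and stochastic AdaLoss | any | $n\lambda_1/\lambda_0^4$ |

Since $1/2\le\lambda_1\le n/2$, the factor $n\lambda_1$ lies between linear and quadratic in $n$.

**Related Work.** Two lines of research are relevant.

*Adaptive Gradient Methods.* AdaGrad is due to [4, 8]. Ward, Wu and Bottou [14] analyzed its norm version by splitting the run at the stability threshold, and we use that division and their logarithmic summation bound. Xie, Wu and Ward [17] proved linear convergence of AdaGrad-Norm for strongly convex stochastic problems with no noise at the solution, and for batch Polyak–Łojasiewicz problems. For small $b_0$ their bounds contain a term $1/\varepsilon$. Jiang and Stich [6] treat Polyak-type stepsizes on convex problems. For networks, the closest results are [16] and its predecessor [15]. The idea of following the top eigen-component during the unstable batch phase comes from the linear regression analysis in [16].

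*Global Convergence for Neural Networks.* Oymak and Soltanolkotabi [10] control the Jacobian on a Frobenius ball around the initialization, and we follow that plan. Their output signs are balanced rather than random. For uniform inputs on the sphere in $\mathbb R^d$ with $d\le n\le cd^2$, they need $n^2$ parameters for smooth activations but $n^4/d^2$ for ReLU. On such data $\lambda_0\gtrsim1$ and $\lambda_1\lesssim n/d$ with high probability, so our bound closes this gap up to logarithms. Matrix Chernoff bounds were used for this problem in [10, 11]. Munteanu et al. [9] obtain width $n^2/\lambda_0^2$ in a different model, with paired neurons and no $1/\sqrt m$ normalization. Liu et al. [7] use the distance to the set of interpolators as a potential for SGD. We complement it with a potential that gives lower bounds.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Weights $W$ are treated as vectors. The letters $c,C$ denote positive constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Constants are absolute, except that in the network results they may depend on the label bound. We write $\log_+=\max\{\log,0\}$ and take $\delta,\varepsilon\in(0,1/2]$.

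## 2 AdaLoss Stepsize

Let $e(W)\in\mathbb R^n$ be the vector of residuals of a model, and let $J(W)$ be its Jacobian, with rows $J_i(W)$. Put $e_k=e(W_k)$. Given $\eta,b_0>0$ and $\alpha\ge0$, AdaLoss iterates

$$
b_{k+1}^2=b_k^2+\alpha\ell_k,\qquad \gamma_k=\eta/b_{k+1},\qquad W_{k+1}=W_k-\gamma_kg_k .
$$

The two versions are

$$
\textbf{(Batch)}\ \ \ell_k=\|e_k\|^2,\ g_k=J(W_k)^\top e_k;\qquad
\textbf{(Stochastic)}\ \ \ell_k=e_{k,i_k}^2,\ g_k=e_{k,i_k}J_{i_k}(W_k),
$$

where the $i_k$ are independent and uniform on $\{1,\dots,n\}$. The stochastic version is Algorithm 1 of [16] with the loss offset set to the optimal value $0$. Theorem 4.2 of [16] is about the batch version with $\alpha=\bar\alpha^2\sqrt n$. AdaGrad-Norm uses $\ell_k=\|g_k\|^2$ instead.

Define

$$G=\eta^2/\alpha,\qquad \gamma_{-1}=\eta/b_0 .$$

The case $\alpha=0$, or $G=\infty$, is a constant stepsize. For $\alpha>0$ we have $\gamma_k^{-2}=\gamma_{k-1}^{-2}+\ell_k/G$. Factoring the difference of squares gives

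$$
G(\gamma_k^{-1}-\gamma_{k-1}^{-1})\le\gamma_k\ell_k\le2G(\gamma_k^{-1}-\gamma_{k-1}^{-1}).\tag{1}
$$

Also $\gamma_k^2\ell_k=G(1-\gamma_k^2/\gamma_{k-1}^2)\le G$. Using $1-x\le\log(1/x)$ for $k\ge1$, together with $\gamma_0^2\le G/\ell_0$, we get

$$
\sum_{k=0}^{T}\gamma_k^2\ell_k\le G\Big(1+\log\frac{G}{\ell_0\gamma_T^2}\Big).\tag{2}
$$

## 3 AdaLoss in Nearly Linear Regression

We first isolate the property of the network that the dynamics use.

**Condition 3.1.** There are a matrix $A$ and a number $\nu>0$ such that, for all $W,W'$,

$$
\|J(W)-A\|\le\nu,\qquad \|e(W)-e(W')-A(W-W')\|\le\nu\|W-W'\|.
$$

The matrix $H=AA^\top$ has extreme eigenvalues $0<\lambda\le\Lambda$, and $\omega:=\nu/\sqrt\lambda\le1/100$.

Here $J$ need not be continuous, nor exactly the derivative of $e$. Condition 3.1 is assumed throughout this section. Put

$$\|x\|_*^2=x^\top H^{-1}x,\qquad P=A^\top H^{-1}A,\qquad P^\perp=I-P .$$

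Then $P$ is an orthogonal projection and $\|PU\|=\|AU\|_*$.

A single stochastic step changes $\|e\|_*^2$ very little, so the error of a one-step linearization can hide the change. We therefore use two substitutes for $\|e\|_*^2$, one for each direction of inequality.

**Lemma 3.1 (Upper and Lower Potentials).** There are real functions $V^\pm(W)$ and vectors $\xi^\pm(W)\in\mathbb R^n$ with

$$
\tfrac12\|e(W)\|_*^2\le V^\pm(W)\le2\|e(W)\|_*^2,\qquad \|\xi^\pm(W)\|\le4\nu\|e(W)\|_*,
$$

such that for every $\mu\in\mathbb R^n$ and $g=J(W)^\top\mu$,

$$
\begin{aligned}
V^+(W-g)&\le V^+(W)-2\mu^\top\big(e(W)+\xi^+(W)\big)+\|g\|^2,\\
V^-(W-g)&\ge V^-(W)-2\mu^\top\big(e(W)+\xi^-(W)\big)+\|g\|^2-2\nu^2\|\mu\|^2 .
\end{aligned}
$$

In the next two theorems, case (a) starts with a stable stepsize and case (b) allows any $b_0$. The parameter $s$ is the relative margin by which the stepsize passes below the stability threshold.

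**Theorem 3.1 (Batch AdaLoss).** Let $v$ be a top unit eigenvector of $H$. Let $0<s\le1/100$ and $\nu\le s\sqrt\Lambda/100$. Assume one of the following.

**(a)** $b_0\ge\frac45\eta\Lambda$. Put $Q=N_0=0$.

**(b)** $\alpha>0$, and some $\zeta\in(0,1]$ satisfies $100s\log(2/s)\le\zeta\le2|v^\top e_0|/(\Lambda\sqrt G)$. Put $Q=2G\Lambda(1+\log(4/\zeta^2))$ and $N_0=5/\zeta^2$.

Let $E^2=\|e_0\|_*^2+Q$. Then $\|W_k-W_0\|\lesssim E$ for all $k$, and for $k\ge N_0$,

$$
\|e_k\|^2\lesssim\frac{\Lambda E^2}{s}\exp\Big(-\frac{c\,(k-N_0)}{b_0/(\eta\lambda)+E^2/(G\lambda)+1/s}\Big).
$$

**Theorem 3.2 (Stochastic AdaLoss).** There is an absolute $c_0\in(0,1/100]$ for which the following holds. Suppose $H_{ii}\le1$ and $|H_{ii}-\frac12|\le\nu$ for all $i$. Let $s,\zeta\in(0,1]$ and $L\ge\log(12/(s\delta))$ satisfy $\omega\le c_0s$ and $sL\le c_0\zeta$. Assume one of the following.

**(a)** $b_0\ge\eta/3$. Put $Q=N_0=0$.

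**(b)** $G\le\|e_0\|_*^2/\zeta^2$. Put $Q=G(2+\log_+(G/\ell_0))$ and $N_0=C(\zeta^{-2}+L)\,n/\lambda$.

Let $E^2=\|e_0\|_*^2+Q$. With probability at least $1-\delta$, we have $\|W_k-W_0\|\lesssim E$ for all $k$, and for $k\ge N_0$,

$$
\|e_k\|^2\lesssim\Lambda E^2\exp\Big(-\frac{c\,s\lambda\,(k-N_0)}{n\,(b_0/\eta+E^2/(sG))}\Big).
$$

The same holds for stochastic AdaGrad-Norm.

The mechanism behind Theorem 3.2 is that a stochastic step is close to a relaxed Kaczmarz projection [12], with stability threshold $4$. The lower potential shows that the residual cannot become small before the stepsize is below $4$ by a definite margin. Until then, the losses keep increasing $b_k$. The proofs are in Appendix A.

## 4 AdaLoss in Two-Layer Networks

We use the model of [3, 16]:

$$
u_i(W)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^\top x_i),\qquad \sigma(z)=\max\{z,0\},\qquad e(W)=u(W)-y .
$$

The initial weights $w_r(0)\sim N(0,I_d)$ and the uniform signs $a_r$ are independent, and only $W$ is trained. The $r$-th block of $J_i(W)$ is $m^{-1/2}a_r\mathbf 1\{w_r^\top x_i\ge0\}x_i$. Let $X$ be the matrix with rows $x_i$, and let

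$$
H^\infty=\mathbb E\,J(W_0)J(W_0)^\top,\qquad H^\infty_{ij}=x_i^\top x_j\,\frac{\pi-\arccos(x_i^\top x_j)}{2\pi}.
$$

**Assumption 4.1.** $\|x_i\|=1$ and $|y_i|=O(1)$ for all $i$.

**Assumption 4.2.** $\lambda_0=\lambda_{\min}(H^\infty)>0$.

Both assumptions hold from now on, and $\lambda_1=\|H^\infty\|$. Note that $\lambda_0\le1/2\le\lambda_1\le n/2$.

**Theorem 4.1 (Stability of the Jacobian).** Let $0<\kappa\le\lambda_0$ and $R>0$. If

$$
m\ge C\,\frac{\lambda_1(R^2+n)}{\kappa^3}\log^6\frac n{\kappa\delta},
$$

then with probability at least $1-\delta$, every $W$ with $\|W-W_0\|\le R$ satisfies $\|J(W)-J(W_0)\|^2\le\kappa$.

Counting activation changes separately for each example, as in [10], requires width of order $\lambda_1^3R^2/\kappa^3$. We gain in two ways. The fine-scale parts of the activation patterns of different examples are almost uncorrelated. Moreover, an example that changes its activation from a sizeable distance to the kink must be aligned with the displacement of that neuron.

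For $\kappa\asymp\lambda_0$ and $R^2\ge n$, the bound is optimal up to logarithms.

**Proposition 4.1 (Sharpness).** Let $440\le q\le n$ be integers, $0<\theta\le1/2$ and $R\ge2$. There are $n$ unit inputs with $\theta/6\le\lambda_0\le\theta$ and $3q/16\le\lambda_1\le q/2$ that have the following property. If $80/\theta\le m\le qR^2/(704\theta^3)$, then with probability at least $1/2$ some $W$ with $\|W-W_0\|\le R$ has $\|J(W)-J(W_0)\|^2\ge\lambda_0$.

We now state the main results. The symbols $\widetilde O$ and $\widetilde\Omega$ hide fixed powers of $\log(n/(\lambda_0\delta))$, and in cases (b) also of $\log(2+G)$ and $\log(2\Gamma)$. They hide no dependence on $\varepsilon$ or $b_0$. In each statement, one event serves for all $\varepsilon$.

**Theorem 4.2 (Batch AdaLoss for Two-Layer Networks).** In each case below, with probability at least $1-\delta$, we have $\|u(W_k)-y\|^2\le\varepsilon$ for all $k\ge T$.

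**(a)** If $b_0\ge\eta\lambda_1$, $\alpha\ge0$ and $m=\widetilde\Omega(n\lambda_1/\lambda_0^4)$, then

$$
T=\widetilde O\Big(\Big(\frac{b_0}{\eta\lambda_0}+\frac n{G\lambda_0^2}\Big)\log\frac1\varepsilon\Big).
$$

**(b)** If $\alpha>0$ and $m=\widetilde\Omega\big(n\lambda_1(1/\lambda_0+G/\delta^2)^4+n/\delta^2\big)$, then simultaneously for all $b_0>0$,

$$
T=\widetilde O\Big(\frac{G\lambda_1}{\delta^2}+\Big(\frac{b_0}{\eta\lambda_0}+\frac n{G\lambda_0^2}+\frac{\lambda_1}{\lambda_0}+\frac{\sqrt{G\lambda_1}}\delta\Big)\log\frac1\varepsilon\Big).
$$

In the normalization of [16], $G=\eta^2/(\bar\alpha^2\sqrt n)$. The width in (b) is then at most

$$
\widetilde O\Big(\frac{n\lambda_1}{\lambda_0^4}+\frac n{\delta^2}+\Big(\frac{\eta}{\bar\alpha\delta}\Big)^8\Big).
$$

So the price of an arbitrary initial stepsize is additive and does not involve the accuracy.

**Theorem 4.3 (Stochastic AdaLoss for Two-Layer Networks).** In each case below, with probability at least $1-\delta$ over the initialization and the samples, we have $\|u(W_k)-y\|^2\le\varepsilon$ for all $k\ge T$.

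**(a)** If $b_0\ge\eta/3$, $\alpha\ge0$ and $m=\widetilde\Omega(n\lambda_1/\lambda_0^4)$, then

$$
T=\widetilde O\Big(\frac n{\lambda_0}\Big(\frac{b_0}\eta+\frac n{G\lambda_0}\Big)\log\frac1\varepsilon\Big).
$$

**(b)** Let $b_0,\alpha>0$ be arbitrary and put $\Gamma=1+G/\delta^2$. If $m=\widetilde\Omega\big(\Gamma^4n\lambda_1/\lambda_0^4+n/\delta^2\big)$, then

$$
T=\widetilde O\Big(\frac{\Gamma n}{\lambda_0}\Big(1+\frac{b_0}\eta+\frac n{G\lambda_0}\Big)\log\frac1\varepsilon\Big).
$$

In (b), one may instead take any $\Gamma\ge1$ such that $G\le\Gamma\,e_0^\top(H^\infty)^{-1}e_0$ with probability at least $1-\delta/2$. Both cases also hold for stochastic AdaGrad-Norm.

Taking $\alpha=0$ in the two cases (a) gives results for non-adaptive methods at width $\widetilde O(n\lambda_1/\lambda_0^4)$. Gradient descent with stepsize $1/\lambda_1$ needs $\widetilde O((\lambda_1/\lambda_0)\log(1/\varepsilon))$ steps. SGD with stepsize $1$ needs $\widetilde O((n/\lambda_0)\log(1/\varepsilon))$ steps.

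## Broader Impact

These results are theoretical. They show that the single-sample form of AdaLoss needs no tuning of $b_0$ to converge linearly in this model.

They have three limits. Proposition 4.1 concerns the Jacobian estimate and is not a lower bound for training. In the cases (b), the powers of $\eta$ and $1/\delta$ are higher than those stated in [16], and we do not claim they are optimal. Finally, we do not treat intermediate batch sizes.

# Appendix

- Appendix A proves the results of Section 3.
- Appendix B proves the results of Section 4.
- Appendix C contains the concentration and initialization lemmas.

## A Nearly Linear Regression

We write $V_k^\pm=V^\pm(W_k)$ and $\xi_k^\pm=\xi^\pm(W_k)$. Condition 3.1 gives $\|P(W-W_0)\|\le\|e(W)\|_*+\|e_0\|_*+\omega\|W-W_0\|$. Hence

$$
\|W-W_0\|\le2\big(\|e(W)\|_*+\|e_0\|_*+\|P^\perp(W-W_0)\|\big).\tag{3}
$$

### A.1 Proof of Lemma 3.1

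Fix $W$ and write $e=e(W)$. The set $\mathcal Z=\{W^*:e(W^*)=0\}$ is closed. For $W^*\in\mathcal Z$ and $U=W-W^*$,

$$
\|AU-e\|\le\nu\|U\|,\qquad\text{so}\qquad \big|\|PU\|-\|e\|_*\big|\le\omega\|U\|.\tag{4}
$$

On the range of $P$, the map $x\mapsto x-A^\top H^{-1}e(W+x)$ is an $\omega$-contraction by Condition 3.1. Its fixed point gives a $W^*\in\mathcal Z$ with $P^\perp U=0$. By (4), this point has $\|e\|_*/(1+\omega)\le\|U\|\le\|e\|_*/(1-\omega)$.

Define

$$
V^+(W)=\min_{W^*\in\mathcal Z}\|U\|^2,\qquad V^-(W)=\sup_{W^*\in\mathcal Z}\big(\|PU\|^2-\|P^\perp U\|^2\big).
$$

The point just constructed gives the upper bound on $V^+$ and the lower bound on $V^-$. Inequality (4) gives the lower bound on $V^+$.

If the objective defining $V^-$ is nonnegative at $W^*$, then $\|U\|\le\sqrt2\|PU\|$, so (4) gives $\|PU\|\le\|e\|_*/(1-\sqrt2\omega)$. This proves the upper bound on $V^-$ and shows that the supremum is attained. For both problems, an optimizer satisfies $\|U\|\le2\|e\|_*$.

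Let $M=I$ for $V^+$ and $M=P-P^\perp$ for $V^-$, and fix an optimizer. Using the same $W^*$ at the point $W-g$ gives the objective value

$$
U^\top MU-2\mu^\top J(W)MU+g^\top Mg .
$$

Put $\xi^\pm=J(W)MU-e$. Since $AM=A$,

$$\|\xi^\pm\|\le\|AU-e\|+\|(J(W)-A)MU\|\le2\nu\|U\|\le4\nu\|e\|_* .$$

Finally, $g^\top(P-P^\perp)g=\|g\|^2-2\|P^\perp g\|^2$ and $\|P^\perp g\|=\|P^\perp(J(W)-A)^\top\mu\|\le\nu\|\mu\|$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: An energy bound.** Apply Lemma 3.1 with $\mu=\gamma_ke_k$. Since $\|\xi^+_k\|\le4\omega\|e_k\|$,

$$
V_{k+1}^+\le V_k^+-1.9\gamma_k\|e_k\|^2+\gamma_k^2\|g_k\|^2 .\tag{5}
$$

We have $\|g_k\|^2\le1.03\Lambda\|e_k\|^2$. Therefore

$$
V_{k+1}^+\le V_k^+-\tfrac12\gamma_k\ell_k+2\Lambda\gamma_k^2\ell_k\,\mathbf 1\{\gamma_k\Lambda>5/4\}.
$$

In case (a) the indicator always vanishes. In case (b) it is nonzero on an initial segment of steps. There the last terms sum to at most $Q$, by (2) and $G\Lambda^2/\ell_0\le4/\zeta^2$. Summing, and using (1) for the second claim, we obtain

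$$
V_k^++\tfrac12\sum_{j<k}\gamma_j\ell_j\le2E^2,\qquad \frac1{\gamma_k}\le\frac{b_0}\eta+\frac{4E^2}G .\tag{6}
$$

Condition 3.1 also gives

$$
\|e_{k+1}-(I-\gamma_kH)e_k\|\le\gamma_k\sqrt\Lambda\,\nu\|e_k\|+\nu\gamma_k\|g_k\|\le3\gamma_k\nu\sqrt\Lambda\,\|e_k\|.\tag{7}
$$

**Step 2: Crossing the threshold.** Put $\beta_k=2/(\gamma_k\Lambda)$, and let $N$ be the first $k\ge0$ with $\beta_k^2\ge1+s$. In case (a), $N=0$. So consider case (b) with $1\le N\le\infty$, and define

$$
\rho_k=\frac{2\|e_k\|}{\Lambda\sqrt G},\qquad z_k=\frac{2|v^\top e_k|}{\Lambda\sqrt G}\le\rho_k,\qquad \theta_k=1+2s-\beta_k^2 .
$$

Then $z_0\ge\zeta$ and $\theta_{k-1}=\theta_k+\rho_k^2$. For $k<N$ we have $s<\theta_k\le\theta_{-1}\le2$ and $\rho_k\le\beta_k<2$. By (7) and $2(1-\beta)\ge1-\beta^2$,

$$
z_{k+1}-z_k\ge\frac{2(1-\beta_k)z_k-s\rho_k}{\beta_k}\ge\frac{\theta_kz_k-3s\rho_k}{\beta_k}.\tag{8}
$$

We claim that $z_k\ge\zeta/2$ for all $k\le N$. Suppose this holds up to some $k<N$, and consider a step $j\le k$ with $z_{j+1}<z_j$. By (8),

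$$\theta_j<6s\rho_j/\zeta\le\rho_j/8\le1/4 .$$

Thus $\beta_j^2\ge3/4$, and $z_j-z_{j+1}\le4s\rho_j$. At the same step,

$$
\theta_{j-1}/\theta_j=1+\rho_j^2/\theta_j\ge1+\rho_j\ge\exp(\rho_j/2).
$$

The ratios $\theta_{j-1}/\theta_j$ for $j\le k$ are all at least $1$, and their product is at most $2/s$. So the decreases of $z$ total at most $8s\log(2/s)<\zeta/2$. This proves the claim.

It follows that $\rho_k\ge\zeta/2$ for $k<N$. Since $\sum_{k<N}\rho_k^2\le1+s$, we get $N\le5/\zeta^2$. By (1), $\sum_{k<N}\gamma_k\|e_k\|^2\le2G/\gamma_{N-1}\le2G\Lambda$. Dividing by the lower bound $\|e_k\|\ge\zeta\Lambda\sqrt G/4$ gives

$$
\nu\sum_{k<N}\gamma_k\|e_k\|\le8\nu\sqrt G/\zeta\le\sqrt{G\Lambda}\le E.\tag{9}
$$

**Step 3: Contraction.** For $k\ge N$ we have $\gamma_k\Lambda\le2-s/2$. The right side of (7) is then at most $0.06s\|e_k\|$, so

$$
\|e_{k+1}\|^2\le\|e_k\|^2-\tfrac s2\gamma_k\,e_k^\top He_k+\tfrac s8\|e_k\|^2 .
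$$

Multiply this by $4\gamma_k/s$ and add (5). Use $\|g_k\|^2\le2e_k^\top He_k+2\nu^2\|e_k\|^2$ and $2\gamma_k\nu^2\le0.1$. The terms in $e_k^\top He_k$ cancel. Since $\gamma_{k+1}\le\gamma_k$, the quantity $\Psi_k=V_k^++4\gamma_k\|e_k\|^2/s$ satisfies

$$
\Psi_{k+1}\le\Psi_k-\gamma_k\|e_k\|^2,\qquad \Psi_k\le\Big(\frac2\lambda+\frac{4\gamma_k}s\Big)\|e_k\|^2 .\tag{10}
$$

Thus $\Psi_k$ contracts by the factor $1-(2/(\gamma_k\lambda)+4/s)^{-1}$. We have $\|e_k\|^2\le2\Lambda\Psi_k$, and (6) gives $\Psi_N\lesssim E^2/s$. With the stepsize bound in (6), this proves the stated rate.

**Step 4: Distance from initialization.** For $k\ge N$, let $S_k=\sum_{j\ge k}\gamma_j\|e_j\|^2$. By (10), $S_k\le B\|e_k\|^2$ with $B=2/\lambda+8/(s\Lambda)\le\nu^{-2}$. Hence, whenever $S_k>0$,

$$
\gamma_k\|e_k\|\le\sqrt B\,\frac{S_k-S_{k+1}}{\sqrt{S_k}}\le2\sqrt B\,\big(\sqrt{S_k}-\sqrt{S_{k+1}}\big).
$$

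By (6), $\nu\sum_{k\ge N}\gamma_k\|e_k\|\le2\sqrt{S_N}\le4E$. Since $\|P^\perp g_k\|\le\nu\|e_k\|$, this and (9) give $\|P^\perp(W_k-W_0)\|\le5E$. Now apply (3) and (6). ∎

### A.3 Proof of Theorem 3.2

At step $k$, write $i=i_k$ and $\mu_k=\gamma_ke_{k,i}$. Let $\mathbb E_k$ denote expectation given $i_0,\dots,i_{k-1}$. Implied constants below do not depend on $c_0$.

Since $\lambda\le1$, we have $\nu\le\omega\le s/100$. So $h_k=\|J_i(W_k)\|^2$ satisfies

$$
|h_k-\tfrac12|+2\nu^2\le5\nu\le s/8 .\tag{11}
$$

The only bounds on $\ell_k$ that we use are $e_{k,i}^2/4\le\ell_k\le e_{k,i}^2$. By (11), they also hold for AdaGrad-Norm.

**Step 1: The good event.** Let $\Delta_k=P^\perp(W_k-W_0)$ and $f_k=(J(W_k)-A)\Delta_k/\|\Delta_k\|$, with $f_k=0$ if $\Delta_k=0$. Then $\|f_k\|\le\nu$. Define

$$
p_k=\frac{e_{k,i}^2}{\|e_k\|_*^2},\qquad
q_k=\frac1{3\omega^2}\Big(\frac{(\xi^+_{k,i})^2+(\xi^-_{k,i})^2}{16\|e_k\|_*^2}+f_{k,i}^2\Big).
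$$

If $e_k=0$, read $0/0$ as $1$ in $p_k$ and as $0$ in $q_k$.

Cauchy–Schwarz gives $e_{k,i}^2\le H_{ii}\|e_k\|_*^2$, and we have $\|e_k\|^2\ge\lambda\|e_k\|_*^2$. The values of $q_k$ over the $n$ choices of $i$ sum to at most $\nu^2/\omega^2=\lambda$. Thus

$$p_k,q_k\in[0,1],\qquad \mathbb E_kq_k\le\lambda/n\le\mathbb E_kp_k .$$

Put $\beta_k=4/\gamma_k$ and $\theta_k=1+2s-\beta_k^2$. Let $N$ be the first $k\ge0$ with $\beta_{k-1}^2\ge1+s$. The three weight sequences

$$
w_k=\mathbf 1\{k<N\},\qquad w_k=\frac s{\theta_{k-1}}\mathbf 1\{k<N\},\qquad w_k=\frac{\gamma_{k-1}}4\mathbf 1\{k\ge N\}
$$

lie in $[0,1]$ and are known before $i_k$ is drawn. By Lemma C.2, with probability at least $1-\delta$, all three satisfy

$$
\sum_{k<T}w_k\Big(p_k+q_k+\frac\lambda n\Big)\le7\sum_{k<T}w_kp_k+7L\qquad\text{for all }T.\tag{12}
$$

We work on this event. In case (a), $N=0$. Steps 2 and 3 concern case (b) with $N\ge1$.

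**Step 2: The residual stays large before time $N$.** We claim that $V_k^-\ge V_0^-/2$ for all $k<N$. Suppose this holds up to $k$, and that $k+1<N$. For $j\le k$ we have $\theta_j>s$ and $\|e_j\|_*^2\ge\|e_0\|_*^2/8$. Therefore

$$
\theta_{j-1}-\theta_j=\frac{16\ell_j}G\ge\frac{4p_j\|e_j\|_*^2}G\ge\frac{\zeta^2p_j}2 .\tag{13}
$$

Lemma 3.1, (11) and $2(1-\beta)\ge1-\beta^2$ give, with $i=i_j$,

$$
\begin{aligned}
V_{j+1}^--V_j^-&\ge\mu_j^2\Big(h_j-2\nu^2-\frac{\beta_j}2\Big)-2|\mu_j\xi^-_{j,i}|\\
&\ge\frac{\mu_j^2}4(\theta_j-3s)-2|\mu_j\xi^-_{j,i}|
\ \ge\ \frac{\mu_j^2}8(\theta_j-6s)-\frac{8(\xi^-_{j,i})^2}{\theta_j}.
\end{aligned}
$$

The first term in the last expression is negative only if $\theta_j<6s$. In that case $\gamma_j\le5$ and $s\le6s^2/\theta_j$. Also $(\xi^-_{j,i})^2\le96\omega^2q_jV_j^-$. Consequently

$$
V_{j+1}^-\ge(1-\epsilon_j)V_j^-,\qquad \epsilon_j=Cs^2(p_j+q_j)/\theta_j\le2Cs .
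$$

At most $\log_2(2/s)\le2L$ of the steps $j\le k$ have $\theta_j<\theta_{j-1}/2$. They contribute $O(sL)$ to $\sum_j\epsilon_j$. For the remaining steps, use (12) with the second weights, and then (13). This gives

$$
\sum_{j\le k}\epsilon_j\lesssim sL+\frac{s^2}{\zeta^2}\sum_{j\le k}\frac{\theta_{j-1}-\theta_j}{\theta_{j-1}}\le sL+\frac{s^2}{\zeta^2}\log\frac2s\le2c_0 .
$$

For small $c_0$ the sum is at most $1/2$. Hence $V_{k+1}^-\ge V_0^-/2$, which proves the claim.

**Step 3: Length and effect of the first phase.** Inequality (13) now holds for every $j<N-1$. So $\sum_{k<N}p_k\le1+4/\zeta^2$, and (12) with the first weights gives

$$
\sum_{k<N}(q_k+\lambda/n)\lesssim\zeta^{-2}+L .
$$

Thus $N\le N_0$ and $\omega^2\sum_{k<N}q_k\lesssim1$.

We have $\gamma_k\ge1$ for $k\le N-2$, and $\gamma_{N-1}^2\ell_{N-1}\le G$. So (2) gives $\sum_{k<N}\mu_k^2\le4Q$. By Lemma 3.1 and $\mu_ke_{k,i}\ge0$,

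$$
V_{k+1}^+\le V_k^++2\mu_k^2+(\xi^+_{k,i})^2\le(1+96\omega^2q_k)V_k^++2\mu_k^2 .
$$

Iterating this, and using Cauchy–Schwarz with $f_{k,i}^2\le3\omega^2q_k$, we obtain

$$
\max_{k\le N}V_k^+\lesssim E^2,\qquad \sum_{k<N}|\mu_kf_{k,i}|\lesssim E .\tag{14}
$$

Finally, $\gamma_{N-1}^{-2}\le1+CE^2/G$ and $E^2\ge G$. Hence $\gamma_{N-1}^{-1}\le b_0/\eta+CE^2/G$. This bound and (14) are also true when $N=0$.

**Step 4: Contraction.** For $k\ge N$ we have $\gamma_k\le4/\sqrt{1+s}$, so (11) gives $2-\gamma_kh_k\ge s/3$. By Lemma 3.1,

$$
V_{k+1}^+\le V_k^+-\frac s6\gamma_ke_{k,i}^2+\frac6s\gamma_k(\xi^+_{k,i})^2\le V_k^+\exp\Big(-\frac s{12}\gamma_kp_k+576c_0^2s\gamma_kq_k\Big).
$$

Let $\Sigma_k=\sum_{j=N}^{k-1}\gamma_j(p_j+q_j+\lambda/n)$. Use (12) with the third weights, together with $\sum_{j\ge N}(\gamma_{j-1}-\gamma_j)p_j\le4$. This gives

$$\Sigma_k\le7\sum_{j=N}^{k-1}\gamma_jp_j+56L .$$

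The exponents from step $N$ to step $k-1$ therefore sum to at most $-s\Sigma_k/84+sL+576c_0^2s\Sigma_k$. For small $c_0$ we conclude that

$$
\|e_k\|_*^2\lesssim E^2\exp(-s\Sigma_k/100).\tag{15}
$$

The increments of $\Sigma_k$ are at most $12$. Comparison with an integral gives $\sum_{k\ge N}(\Sigma_{k+1}-\Sigma_k)\exp(-s\Sigma_k/200)\lesssim1/s$. Moreover,

$$
\gamma_ke_{k,i}^2\le\|e_k\|_*^2(\Sigma_{k+1}-\Sigma_k),\qquad
|\mu_kf_{k,i}|\le\omega\|e_k\|_*\gamma_k\sqrt{3p_kq_k}\le\omega\|e_k\|_*(\Sigma_{k+1}-\Sigma_k).
$$

Combining these with (15),

$$
\sum_{k\ge N}\gamma_ke_{k,i}^2\lesssim\frac{E^2}s,\qquad \sum_{k\ge N}|\mu_kf_{k,i}|\lesssim\frac{\omega E}s\le E .\tag{16}
$$

By (1), every $\gamma_k$ is at least $\gamma_*=(b_0/\eta+CE^2/(sG))^{-1}$. Hence $\Sigma_k\ge(k-N)\gamma_*\lambda/n$, and (15) gives the stated rate.

**Step 5: Distance from initialization.** Since $A\Delta_k=0$ and $\|P^\perp J_i(W_k)\|\le\nu$,

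$$
\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+2\|\Delta_k\|\,|\mu_kf_{k,i}|+\nu^2\mu_k^2 .
$$

By Step 3 and (16), $\sum_k|\mu_kf_{k,i}|\lesssim E$ and $\nu^2\sum_k\mu_k^2\lesssim E^2$. So $M_T=\max_{k\le T}\|\Delta_k\|$ satisfies $M_T^2\lesssim M_TE+E^2$, which gives $M_T\lesssim E$ for every $T$. Now apply (3), (14) and (15). ∎

## B Two-Layer Networks

### B.1 A majorant for thin slabs

Write $z_{ri}=w_r(0)^\top x_i$. The next lemma bounds the indicator of a slab by a small constant plus a function that is almost uncorrelated across examples.

**Lemma B.1.** Let $0<t_*<1$, let $\mathcal T\subset[t_*,1]$ be finite, and put $K=3\lambda_0^{-1}\sqrt{2\log(n/t_*)}$. Suppose $m\ge(n/t_*)\log(n|\mathcal T|/\delta)$. There are real functions $\phi_t$ with

$$
\mathbf 1\{|z|\le t\}\le2Kt+2\phi_t(z)\qquad\text{for all }z\in\mathbb R,\tag{17}
$$

such that the following holds with probability at least $1-\delta$. For all $t\in\mathcal T$ and all elements $B_1,\dots,B_n$ of any Euclidean space,

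$$
\frac1m\sum_r\Big\|\sum_i\phi_t(z_{ri})B_i\Big\|^2\le7t\sum_i\|B_i\|^2 .\tag{18}
$$

*Proof.* Let $\varphi_{ij}$ be the angle between $x_i$ and $x_j$, for $i\ne j$. Testing $H^\infty$ on a difference of coordinate vectors gives

$$
\lambda_0\le\tfrac12-H^\infty_{ij}=\sin^2\frac{\varphi_{ij}}2+\frac{\varphi_{ij}\cos\varphi_{ij}}{2\pi}\le\varphi_{ij}.\tag{19}
$$

So for each $i$, at most one $x_j$ makes an angle less than $\lambda_0/2$ with $-x_i$. Call this $j$ exceptional. Every other $j\ne i$ has $\sin\varphi_{ij}\ge\sin(\lambda_0/2)\ge\lambda_0/3$.

Let $Z,Z'$ be independent standard Gaussians, and set

$$
\phi_t(z)=\mathbb E\big[\cos(Zz/t)\,\mathbf 1\{|Z|>Kt\}\big].
$$

Then $|\phi_t|\le1$. Inequality (17) follows from $\mathbf 1\{|z|\le t\}\le2\exp(-z^2/(2t^2))=2\,\mathbb E\cos(Zz/t)$ and $\mathbb P(|Z|\le Kt)\le Kt$.

By symmetry, the cosine may be replaced by a complex exponential. Integrating over $w_r(0)$ first gives

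$$
\mathbb E\,\phi_t(z_{ri})\phi_t(z_{rj})=\mathbb E\Big[\mathbf 1\{|Z|,|Z'|>Kt\}\exp\Big(-\frac{\|Zx_i+Z'x_j\|^2}{2t^2}\Big)\Big]\ge0 .
$$

For $j=i$ this is at most $(1+2/t^2)^{-1/2}\le t$. For an exceptional $j$ it is at most $t$, by Cauchy–Schwarz. For any other $j$ we have $\|Zx_i+Z'x_j\|\ge|Z|\lambda_0/3$, so it is at most $\exp(-K^2\lambda_0^2/18)=t_*/n$.

Thus the second moment matrix of the vector $(\phi_t(z_{ri}))_i$ has row sums at most $3t$, and hence norm at most $3t$. Apply Lemma C.1(i) with $B=n$ and a union bound over $\mathcal T$. The empirical second moment matrices then have norm at most $7t$. Applying this to each coordinate of the $B_i$ proves (18). ∎

### B.2 Proof of Theorem 4.1

Put $L=\log(n/(\kappa\delta))$ and $S=\|X\|^2$. By Lemma C.3, $1\le S\le\min\{n,4\lambda_1\}$. Let $c_1$ be a small constant, and let $\rho$ be an integer power of two in $[c_1\kappa/L^2,\,2c_1\kappa/L^2]$. Let $\mathcal T$ be the set of integer powers of two in $[t_*,\rho]$, where $t_*=\rho^2/S$. Then

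$$
|\mathcal T|\lesssim L\log(1/c_1),\qquad K\lesssim\kappa^{-1}\sqrt{L\log(1/c_1)},
$$

with constants independent of $c_1$. So $K\rho\le1$ for small $c_1$. If the constant in the theorem is large enough in terms of $c_1$, then Lemma B.1 applies and $m\ge SR^2/\rho^3$. We work on the event (18). The rest of the proof is deterministic.

Fix $W$ with $\|W-W_0\|\le R$ and a unit vector $v\in\mathbb R^n$. Let $\Delta_r=w_r-w_r(0)$ and $\chi_{ri}=\mathbf 1\{w_r^\top x_i\ge0\}-\mathbf 1\{z_{ri}\ge0\}$. Then

$$
\|(J(W)-J(W_0))^\top v\|^2=\frac1m\sum_r\|D_r\|^2,\qquad D_r=\sum_i\chi_{ri}v_ix_i .
$$

If $\chi_{ri}\ne0$, then $|z_{ri}|\le|\Delta_r^\top x_i|$.

Let $\tau_r$ be the least integer power of two that is at least $\max\{\|\Delta_r\|,\sqrt{\rho^3/S}\}$, and put $t_r=\tau_r^2/\rho$. Then

$$
\frac1m\sum_r\tau_r^2\le\frac{8\rho^3}S,\qquad \frac1m\sum_rt_r\le\frac{8\rho^2}S .\tag{20}
$$

At most a fraction $8\rho/S$ of the neurons have $\tau_r>\rho$. Each has $\|D_r\|^2\le S$, so together they contribute at most $8\rho$.

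For the other neurons, $t_r\le\tau_r$ and both numbers belong to $\mathcal T$. Write $\langle\cdot\rangle$ for $m^{-1}$ times the sum over these neurons. Let $I=\{i:|v_i|>S^{-1/2}\}$. We split the sum defining $D_r$ into three kinds of terms.

**Large coordinates.** Let $D_r^{(1)}$ be the part with $i\in I$. Since $\sum_{i\in I}|v_i|\le\sqrt S$, (17) gives

$$
\|D_r^{(1)}\|\le\sum_{i\in I}|v_i|\mathbf 1\{|z_{ri}|\le\tau_r\}\le2K\tau_r\sqrt S+2\Big|\sum_{i\in I}|v_i|\phi_{\tau_r}(z_{ri})\Big|.
$$

Group the neurons by the value of $\tau_r$. By (20) and (18),

$$
\big\langle\|D_r^{(1)}\|^2\big\rangle\lesssim K^2\rho^3+\sum_{t\in\mathcal T}t\lesssim\rho .
$$

**Small coordinates near the kink.** Let $D_r^{(2)}$ be the part with $i\notin I$ and $|z_{ri}|\le t_r$. Put $F_r=\sum_{i\notin I}v_i^2\phi_{t_r}(z_{ri})$. Then

$$
\|D_r^{(2)}\|^2\le S\sum_{i\notin I}v_i^2\mathbf 1\{|z_{ri}|\le t_r\}\le2SKt_r+2S|F_r| .
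$$

We have $\sum_{i\notin I}v_i^4\le1/S$. Grouping by $t_r$ and using (18) gives $\langle F_r^2/t_r\rangle\le7|\mathcal T|/S$. By Cauchy–Schwarz and (20),

$$
\big\langle\|D_r^{(2)}\|^2\big\rangle\le16K\rho^2+2S\sqrt{\frac{8\rho^2}S\cdot\frac{7|\mathcal T|}S}\lesssim\rho\sqrt{|\mathcal T|}.
$$

**Small coordinates away from the kink.** For $t\in\mathcal T$ with $t_r<t\le\tau_r$, let $D_{r,t}$ be the part with $i\notin I$ and $t/2<|z_{ri}|\le t$. For other $t$, set $D_{r,t}=0$. Every nonzero term of $D_{r,t}$ has $|\Delta_r^\top x_i|>t/2$.

Put $M=\sum_{i\notin I}|v_i|\mathbf 1\{|z_{ri}|\le t\}\,x_ix_i^\top$. For a unit vector $x\in\mathbb R^d$, Cauchy–Schwarz gives

$$
|x^\top D_{r,t}|\le\frac2t\sum_{i\notin I}|v_i|\mathbf 1\{|z_{ri}|\le t\}\,|x^\top x_i|\,|\Delta_r^\top x_i|\le\frac{2\tau_r}t\|M\|.
$$

The matrices $x_ix_i^\top$ are positive semidefinite, so (17) bounds $M$ in the semidefinite order. Also $\|\sum_{i\notin I}|v_i|x_ix_i^\top\|\le\sqrt S$. Hence

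$$
\|D_{r,t}\|\le4K\tau_r\sqrt S+\frac{4\tau_r}t\Big\|\sum_{i\notin I}\phi_t(z_{ri})\,|v_i|x_ix_i^\top\Big\|_F .
$$

When $t>t_r$, we have $\tau_r^2/t^2\le\rho/t$. Apply (18) in the Frobenius norm, with $B_i=|v_i|x_ix_i^\top$ for $i\notin I$ and $B_i=0$ otherwise. For each $t$ this gives

$$
\big\langle\|D_{r,t}\|^2\big\rangle\lesssim K^2\rho^3+\frac\rho t\cdot t\lesssim\rho .
$$

**Conclusion.** When $\tau_r\le\rho$, we have $D_r=D_r^{(1)}+D_r^{(2)}+\sum_{t\in\mathcal T}D_{r,t}$. The triangle inequality gives

$$
\frac1m\sum_r\|D_r\|^2\lesssim|\mathcal T|^2\rho\lesssim c_1\log^2(1/c_1)\,\kappa .
$$

The implied constants do not depend on $c_1$. For small $c_1$, the left side is therefore at most $\kappa$. ∎

### B.3 Proof of Proposition 4.1

Let $f_0,\dots,f_n$ be the standard basis of $\mathbb R^{n+1}$. Take $x_i=\sqrt{1-\theta^2}f_0+\theta f_i$ for $i\le q$, and $x_i=f_i$ for $i>q$.

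The first $q$ inputs have a common pairwise angle $\varphi=2\arcsin(\theta/\sqrt2)\in[\sqrt2\theta,2\theta]$. The matrix $H^\infty$ is the direct sum of $\frac12I$ and a $q\times q$ block with diagonal $1/2$ and a constant off-diagonal entry $h\in[3/16,1/2]$. So $\lambda_1=\frac12+(q-1)h$ and $\lambda_0=\frac12-h$. The identity in (19) gives $\theta/6\le\lambda_0\le\theta$.

Call a neuron good if its initial coordinate $0$ lies in $[-\theta,0)$ and at least $q/4$ of its coordinates $1,\dots,q$ lie in $[-2,0]$. The first event has probability at least $\theta/3$. Each coordinate lies in $[-2,0]$ with probability above $0.475$, so by Markov's inequality the second event has probability at least $0.3$. The two events are independent. By Chebyshev's inequality, with probability at least $1/2$ there are at least $m\theta/20$ good neurons.

Add $4\theta f_0$ to as many good neurons as the radius $R$ permits. Their number is at least $\min\{m\theta/20,\,R^2/(32\theta^2)\}$. Each of them switches on for at least $q/4$ of the first $q$ inputs, and switches off for none.

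Take $v_i=q^{-1/2}\mathbf 1\{i\le q\}$. For a moved neuron, the $f_0$-coordinate of $D_r$ has square at least $3q/64\ge q/22$. Therefore

$$
\|J(W)-J(W_0)\|^2\ge\frac q{22}\min\Big\{\frac\theta{20},\frac{R^2}{32m\theta^2}\Big\}\ge\theta\ge\lambda_0 .\qquad∎
$$

### B.4 Proof of Theorems 4.2 and 4.3

We intersect a bounded number of events, each invoked with a fixed fraction of $\delta$. This changes only constants.

**Reduction to Condition 3.1.** Let $A=J(W_0)$. Suppose that $\|J(W)-A\|\le\nu$ on the ball of radius $R$ around $W_0$. The network is piecewise linear along segments, so

$$e(W)-e(W')=\int_0^1J(W'+t(W-W'))\,(W-W')\,dt .$$

Hence $W\mapsto e(W)-AW$ is $\nu$-Lipschitz on the ball. Let $\Pi$ be the projection onto the ball, and define

$$
\widetilde e(W)=e(\Pi W)+A(W-\Pi W),\qquad \widetilde J(W)=J(\Pi W).
$$

Since $\Pi$ is $1$-Lipschitz, the pair $(\widetilde e,\widetilde J)$ satisfies both inequalities of Condition 3.1 everywhere. Run the algorithm on this pair. If its iterates stay in the ball, they equal the network's iterates by induction.

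By Theorems 3.1 and 3.2, it therefore suffices to choose deterministic $\nu$ and $R$ such that the hypotheses of those theorems hold and $R\ge CE$. Theorem 4.1 with $\kappa=\nu^2$ then requires

$$
m=\widetilde\Omega\big(\lambda_1(R^2+n)/\nu^6\big).\tag{21}
$$

This width suffices for Lemma C.4(i). In the cases (b), the term $n/\delta^2$ also gives Lemma C.4(ii). In particular,

$$
\lambda\ge\tfrac34\lambda_0,\qquad \tfrac34\lambda_1\le\Lambda\le\tfrac54\lambda_1,\qquad \|e_0\|_*^2\lesssim\frac n{\lambda_0}\log\frac{2n}\delta .
$$

**Theorem 4.2(a).** Take $s=1/100$, $\nu=s\sqrt{\lambda_0}/200$ and $R^2=C(n/\lambda_0)\log(2n/\delta)$. Since $b_0\ge\eta\lambda_1\ge\frac45\eta\Lambda$, Theorem 3.1(a) applies. It gives the stated $T$, and (21) gives the stated width.

**Theorem 4.2(b).** Let $L=\log(n(2+G)/(\lambda_0\delta))$, and take

$$
\zeta=\min\Big\{1,\frac{c\delta}{\sqrt{G\lambda_1}}\Big\},\qquad s=\frac{c'\zeta}L,\qquad \nu=\frac{\min\{\sqrt{\lambda_0},\,s\sqrt{\lambda_1}\}}{200}.
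$$

Choose $c$ small and then $c'$ small. By Lemma C.4(ii), Theorem 3.1(b) applies, for every $b_0$. We have

$$
E^2\lesssim L\Big(\frac n{\lambda_0}+G\lambda_1\Big),\qquad \nu^{-2}\lesssim L^2\Big(\frac1{\lambda_0}+\frac G{\delta^2}\Big).
$$

With $R^2=CLn(1/\lambda_0+G)$, the assumed width implies (21). The bound on $T$ follows from $N_0\lesssim1+G\lambda_1/\delta^2$ and $1/s\lesssim L(1+\sqrt{G\lambda_1}/\delta)$.

**Theorem 4.3.** In case (a), put $\Gamma=1$. In both cases, take

$$
\zeta=\frac c{\sqrt\Gamma},\qquad L=C\log\frac{2n\Gamma}{\lambda_0\delta},\qquad s=\frac{c_0\zeta}L,\qquad \nu=\frac{c_0s\sqrt{\lambda_0}}2 .
$$

Choose $c$ small and then $C$ large, so that $L\ge\log(12/(s\delta))$.

In case (b) we need $G\le\|e_0\|_*^2/\zeta^2$. For $\Gamma=1+G/\delta^2$, this follows from $\|e_0\|_*^2\ge(v^\top e_0)^2/\Lambda\gtrsim\delta^2$. For the alternative choice of $\Gamma$, it follows from $H\preceq\frac54H^\infty$. In particular $G\lesssim\Gamma Ln/\lambda_0$. Since $\ell_0\gtrsim\delta^2$ by Lemma C.4(ii), we get $Q\lesssim GL$.

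Thus $R^2=C\Gamma L^2n/\lambda_0$ is admissible in both cases, and (21) becomes $m=\widetilde\Omega(\Gamma^4n\lambda_1/\lambda_0^4)$. Apply Theorem 3.2 conditionally on the initialization. It gives

$$
T=N_0+\widetilde O\Big(\frac n{s\lambda_0}\Big(\frac{b_0}\eta+\frac{E^2}{sG}\Big)\log\frac1\varepsilon\Big).
$$

Substituting $s^{-2}\lesssim\Gamma L^2$ and $E^2\lesssim Ln/\lambda_0+Q$ proves both cases. ∎

## C Technical Lemmas

**Lemma C.1 (Matrix Chernoff).** Let $M_1,\dots,M_m$ be i.i.d. positive semidefinite $n\times n$ matrices, with mean $M$ and average $\overline M$.

(i) If $\|M_r\|\le B$, then $\|\overline M\|\le2\|M\|+B\log(n/\delta)/m$ with probability at least $1-\delta$.

(ii) If $M\succ0$, $M_r\preceq BM$ and $m\ge CB\log(2n/\delta)$, then $\frac34M\preceq\overline M\preceq\frac54M$ with probability at least $1-\delta$.

*Proof.* For $\|M_r\|\le B$, Theorem 1.1 of [13] states that

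$$
\begin{aligned}
\mathbb P\big(\|\overline M\|\ge(1+t)\|M\|\big)&\le n\Big(\frac{\exp(t)}{(1+t)^{1+t}}\Big)^{m\|M\|/B}&&(t\ge0),\\
\mathbb P\big(\lambda_{\min}(\overline M)\le(1-t)\lambda_{\min}(M)\big)&\le n\Big(\frac{\exp(-t)}{(1-t)^{1-t}}\Big)^{m\lambda_{\min}(M)/B}&&(0\le t\le1).
\end{aligned}
$$

For (i), use $t-(1+t)\log(1+t)\le1-t$. For (ii), apply both bounds to $M^{-1/2}M_rM^{-1/2}$ with $t=1/4$. ∎

**Lemma C.2.** Let $p_k,q_k\in[0,1]$ be adapted, with $\mathbb E_kq_k\le\bar p\le\mathbb E_kp_k$, where $\mathbb E_k$ conditions on the past before step $k$. Let $w_k\in[0,1]$ be determined by that past. With probability at least $1-2\exp(-L)$, for all $T$,

$$
\sum_{k<T}w_k(p_k+q_k+\bar p)\le7\sum_{k<T}w_kp_k+7L .
$$

*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. So the exponentials of $\sum_{k<T}w_k(q_k-2\bar p)$ and $\sum_{k<T}w_k(\bar p/2-p_k)$ are nonnegative supermartingales starting at $1$. By the maximal inequality, with the stated probability both sums stay below $L$. Then $\sum w_kq_k\le2\sum w_k\bar p+L$ and $\sum w_k\bar p\le2\sum w_kp_k+2L$. These imply the claim. ∎

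**Lemma C.3.** We have $\|X\|^2\le4\lambda_1$. Let $F^\infty=\mathbb E\,\sigma(Xw)\sigma(Xw)^\top$ for $w\sim N(0,I)$. There is an absolute integer $k_0$ with $H^\infty\preceq k_0F^\infty+\frac{\lambda_1}4I$.

*Proof.* Write

$$\frac{t(\pi-\arccos t)}{2\pi}=\frac t4+\frac{t\arcsin t}{2\pi}=\sum_{k\ge1}h_kt^k .$$

Here $h_k\ge0$, $h_1=1/4$ and $\sum_kh_k=1/2$. Let $M_k$ be the entrywise $k$-th power of $XX^\top$. The Schur product theorem gives $0\preceq M_k\preceq\|X\|^2I$. Since $H^\infty=\sum_kh_kM_k\succeq M_1/4$, the first claim follows.

By [2], $F^\infty_{ij}=(\sqrt{1-t^2}+t(\pi-\arccos t))/(2\pi)$ at $t=x_i^\top x_j$. This function has derivative $(\pi-\arccos t)/(2\pi)$ and is positive at $0$. So $F^\infty\succeq\sum_kh_kM_k/k$. Choose $k_0$ with $\sum_{k>k_0}h_k\le1/16$. ∎

**Lemma C.4 (Initialization).** Let $H=J(W_0)J(W_0)^\top$, $L=\log(2n/\delta)$ and $\nu>0$. Let $v$ be a top unit eigenvector of $H$, chosen as a function of $W_0$. This is possible because $H$ does not depend on the signs.

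(i) If $m\ge C(\lambda_1/\lambda_0+\nu^{-2})L$, then with probability at least $1-\delta$,

$$
\tfrac34H^\infty\preceq H\preceq\tfrac54H^\infty,\qquad \max_i|H_{ii}-\tfrac12|\le\nu,\qquad \|e_0\|^2\lesssim nL .
$$

(ii) If in addition $m\ge CnL^2/\delta^2$, then with probability at least $1-2\delta$ we also have $|v^\top e_0|\gtrsim\delta\sqrt{\lambda_1}$ and $|e_{0,i_0}|\gtrsim\delta$.

*Proof.* (i) The matrix $H$ is an average of i.i.d. positive semidefinite matrices with mean $H^\infty$. Each is at most $\|X\|^2I\preceq(4\lambda_1/\lambda_0)H^\infty$, so Lemma C.1(ii) gives the first claim. Each $H_{ii}$ is an average of fair Bernoulli variables, so Hoeffding's inequality gives the second. Also $H_{ii}\le1$ always.

For the third claim, $\mathbb E\exp(ta_r\sigma(z_{ri}))\le\mathbb E\cosh(tz_{ri})=\exp(t^2/2)$. Hence each $u_i(W_0)$ is $1$-sub-Gaussian, and a union bound applies.

(ii) Let $\sigma_r=\sigma(Xw_r(0))$, $F=m^{-1}\sum_r\sigma_r\sigma_r^\top$ and $\epsilon_1=1/(32k_0)$. Set $\widetilde\sigma_r=\sigma_r\mathbf 1\{\max_iz_{ri}^2\le C\log(2n)\}$. For large $C$, Cauchy–Schwarz and the Gaussian tail bound give $\mathbb E\,\widetilde\sigma_r\widetilde\sigma_r^\top\succeq F^\infty-\epsilon_1I$. Apply Lemma C.1(ii) to $\widetilde\sigma_r\widetilde\sigma_r^\top+\epsilon_1I$, with $B=O(n\log(2n))$. With probability at least $1-\delta/4$,

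$$
F\succeq\tfrac34F^\infty-\epsilon_1I .
$$

On the event in (i), $v^\top H^\infty v\ge\frac35\lambda_1$. Lemma C.3 then gives $v^\top F^\infty v\ge\lambda_1/(4k_0)\ge4\epsilon_1$. Hence $v^\top Fv\gtrsim\lambda_1$. Likewise $F^\infty_{ii}=1/2$ gives $F_{ii}\ge1/4$.

With probability at least $1-\delta/4$ we also have

$$
\max_r\frac{\|\sigma_r\|}{\sqrt m}\le\sqrt{\frac{2n\log(8mn/\delta)}m}.
$$

If the constant in the width is large, this is an arbitrarily small multiple of $\delta$.

The bounds on $H$, $F$ and $\sigma_r$ concern only $W_0$. Condition on such a $W_0$ and on $i_0$, and let $x$ be either $v$ or the $i_0$-th coordinate vector. Then

$$x^\top e_0=\sum_ra_rt_r-x^\top y,\qquad t_r=x^\top\sigma_r/\sqrt m,\qquad \varsigma^2:=\sum_rt_r^2=x^\top Fx\gtrsim1 .$$

The Berry–Esseen theorem [1, 5] says that the distribution function of $\sum_ra_rt_r/\varsigma$ is uniformly within $C\sum_r|t_r|^3/\varsigma^3$ of the standard Gaussian one. Therefore

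$$
\mathbb P\big(|x^\top e_0|\le\delta\varsigma/8\big)\le\frac\delta8+\frac{C\max_r|t_r|}\varsigma\le\frac\delta4 .
$$

A union bound over the two choices of $x$ completes the proof. ∎
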